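# Approximation Error Alone Can Destabilize Composite Learning with Spectral Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Wang, Wen and Lü bound the excitation matrix of composite learning by spectral forgetting, and combine this law with Gaussian networks. We show that, for worst-case references, their scheme has no margin against approximation error, even without noise or disturbances. Take a smooth unknown function of a scalar state and at least four Gaussians of a common width. The least-squares weight estimate is bounded along all slow state paths in a bounded open interval if and only if the network represents the function exactly there. This holds for every forgetting law that keeps the matrix between positive bounds and lets unexcited directions decay to the lower bound. In closed loop, for any gains and a suitable initial condition, inexact representation allows an arbitrarily slow reference in that interval to drive the state out of any prescribed compact set. For a nonzero compactly supported error, a single bounded reference makes the state unbounded, whereas the same controller without forgetting keeps it bounded. With two or more inputs and non-collinear centers, the weights can grow like $\sqrt t$ while the state stays bounded, and this order is optimal.

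## I. Introduction

Composite learning improves an adaptive controller by feeding stored data into its update law. For an uncertainty $\phi(x)^T\theta$, the data are condensed into a linear regression equation (LRE) $Z=W\theta$. If nothing is forgotten, the excitation matrix

$$W(t)=\int_0^t\phi(x(\tau))\phi(x(\tau))^T\,d\tau$$

may grow without bound, so practical schemes discard part of it. In neural network control, the uncertainty is a function $\psi(x)$ that $\phi(x)^T\theta$ only approximates. This paper asks how much approximation error such a scheme can tolerate.

### A. Literature Review

Composite learning was developed in [2], and a forgetting factor was used in [3]. Shen, Wang, Wen and Lü [1] forget each eigendirection of $W$ separately and leave eigenvalues below a threshold untouched. For exactly parameterized plants, they prove exponential tracking without persistent or full-rank excitation. They then state semi-global stability for plants with Gaussian networks. That argument takes the accumulated error in the LRE to be bounded, without proving it.

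Positive lower bounds on $W$ also appear in stabilized least squares [4], directional forgetting [5] and exponential resetting [6]. Robust estimation when a fixed subspace is persistently excited is treated in [7], [8].

Parameter drift and bursting are classical phenomena [9]–[11]. The closest general negative result known to us is that of Tsakalis [12], who gives a bursting scenario for a wide class of estimators under perturbations. In such constructions, the perturbation is a signal chosen together with the input. An approximation error offers no such freedom: it is one fixed function, and it takes the same value whenever the state returns to the same point. Divergence of neural controllers has been observed in simulations [13]. We know of no earlier theorem that identifies the functions causing drift in a finite Gaussian network.

A continuum of states is essential to the construction below, because successive projections onto finitely many affine subspaces are always bounded [14].

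### B. Contributions

The results concern smooth unknown functions and Gaussians of a common width.

- For a scalar input and at least four Gaussians, every nonzero approximation error causes unbounded drift along some slow path. This holds for all *floor laws* (Definition 1). The class contains the law of [1] after start-up, exponential resetting and the gradient estimator.
- For the controller of [1] with such a network, drift can be turned into arbitrarily large excursions of the state, whatever the gains. For compactly supported errors, deleting the forgetting terms restores boundedness of the state.
- For several inputs and non-collinear centers, every nonzero approximation error permits weight growth of order $\sqrt t$ with a bounded state. No faster growth is possible with a bounded state once $W$ is nonsingular.

Section II treats scalar plants and Section III treats several inputs. Section IV gives examples and Section V concludes.

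**Notations.** Scalar functions act on symmetric matrices through their eigenvalues, and $M_+$ is the positive part of $M$. $\operatorname{Proj}(b,\mathcal A)$ is the orthogonal projection of $b$ onto an affine subspace $\mathcal A$. A *path* is a continuous, piecewise $C^1$ signal $x(\cdot)$, and it *rests* while it is constant. The function $\operatorname{tri}$ has period one, and in each period it runs linearly from $0$ to $1$ and back. The positive constants $c,C$ may change from line to line.

## II. Composite Learning under Approximation Error

Consider the scalar plant

$$\dot x=f(x)+u+\psi(x),\tag{1}$$

where $f$ is known and continuous, and $\psi$ is unknown. There is no external disturbance.

### A. Problem Formulation and Preliminaries

**Assumption 1.** The function $\psi$ is $C^\infty$. The regressor $\phi=[\phi_1,\dots,\phi_p]^T$ has the entries

$$\phi_l(x)=a_l\exp(-\|x-m_l\|^2/w^2),\tag{2}$$

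with $a_l>0$, $w>0$ and distinct centers $m_l$.

This assumption is in force throughout. We call $\psi$ *representable* on $\Omega$ if $\psi=\phi^T\theta$ on $\Omega$ for some $\theta$. A reference $x_r$ is *admissible* if it is a bounded path with bounded derivative.

With $e=x-x_r$, the controller of [1] reads

$$u=-k_ee-f(x)-\phi^T\hat\theta+\dot x_r,\qquad 
\dot{\hat\theta}=\gamma\phi e+\gamma k_\theta(Z-W\hat\theta)-\mu W^\perp\hat\theta,\tag{3}$$

$$\dot Z=\phi\psi-\|\phi\|^2g(W)W^{-1}Z,\qquad 
\dot W=\phi\phi^T-\|\phi\|^2g(W),\tag{4}$$

where $Z(0)=0$, $W(0)=0$, and

$$g(\lambda)=\min\Big\{1,\frac{(\lambda-\sigma_{\min})_+}{\sigma_{\max}-\sigma_{\min}}\Big\}.$$

The value $\psi=\dot x-f-u$ is measured exactly, $g(\lambda)/\lambda$ is read as zero at $\lambda=0$, and $W^\perp$ projects onto the kernel of $W$. All design parameters are positive, and $\sigma_{\min}<\sigma_{\max}$.

The problem is to decide for which $\psi$ the signals remain bounded for all admissible references. We use the following classical fact about sums of real exponentials.

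**Lemma 1** [15]. For scalar $x$ and $v\ne0$, the function $v^T\phi$ has at most $p-1$ real zeros, counted with multiplicity.

Thus $\phi(x),\phi'(x),\dots,\phi^{(p-1)}(x)$ form a basis of $\mathbb R^p$ at every $x$. So do the values of $\phi$ at any $p$ distinct points.

### B. Analysis of the Linear Regression Equation

We first regard the path as an input and study the estimator

$$\dot\vartheta=W^{-1}\phi\,\epsilon,\qquad \epsilon=\psi(x)-\phi(x)^T\vartheta.\tag{5}$$

**Definition 1.** A *floor law* is a causal rule that assigns to each path on $[t_0,\infty)$ a right-continuous symmetric matrix function $W$ with the following properties, for fixed constants $0<\underline\sigma\le\bar\sigma$.

- **(F1)** $\underline\sigma I\le W\le\bar\sigma I$.
- **(F2)** The forgotten part $\Gamma(t)=\int_{t_0}^t\phi\phi^Td\tau-W(t)$ is nondecreasing.
- **(F3)** If the path eventually rests forever, then $\omega(t)\to0$, where

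$$\omega(t)=\max\{v^TW(t)v-\underline\sigma:\ \|v\|=1,\ v^T\phi(x(t))=0\}.$$

The rule may be discontinuous and may use all past measurements. Examples are the gradient estimator $W\equiv\underline\sigma I$, and the resetting law $\dot W=\phi\phi^T-\beta(W-\underline\sigma I)$ with $\beta>0$ and $W(t_0)\ge\underline\sigma I$.

**Lemma 2.** For (4), put $\lambda(t)=\min\{\sigma_{\min},\lambda_{\min}(W(t))\}$ and $L=\sup\|\phi\|^2/(\sigma_{\max}-\sigma_{\min})$. For $t\ge s\ge0$,

$$\lambda(s)I+\exp(-L(t-s))\int_s^t\phi\phi^Td\tau\ \le\ W(t)\ \le\ \sigma_{\max}I.\tag{6}$$

While $W>0$, the vector $\vartheta=W^{-1}Z$ satisfies (5). From any time at which $W\ge\sigma_{\min}I$, (4) is a floor law with $\underline\sigma=\sigma_{\min}$, and $\omega$ decays at the exponential rate $\|\phi\|^2/(\sigma_{\max}-\sigma_{\min})$ during a rest.

*Proof.* For $\ell\le\sigma_{\min}$ and $M=(W-\sigma_{\max}I)_+$,

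$$\tfrac{d}{dt}\operatorname{tr}(\ell I-W)_+^2=-2\phi^T(\ell I-W)_+\phi\le0,$$

$$\tfrac{d}{dt}\operatorname{tr}M^2=2\phi^TM\phi-2\|\phi\|^2\operatorname{tr}M\le0.$$

Hence $W\le\sigma_{\max}I$, and $Y=W-\lambda(s)I$ is positive semidefinite after time $s$. Comparing eigenvalues gives $\|\phi\|^2g(W)\le LY$. Thus $\dot Y\ge\phi\phi^T-LY$, which yields (6).

Differentiating $Z=W\vartheta$ gives (5). Finally, $g$ is affine on $[\sigma_{\min},\sigma_{\max}]$. During a rest, $v^T(W-\sigma_{\min}I)v$ therefore decays at the stated rate for every $v\perp\phi$. ∎

For a constant vector $b$, put $\tilde\vartheta=\vartheta-b$ and $r=\psi-\phi^Tb$. The usual least-squares computation gives, in Stieltjes form,

$$d(W\tilde\vartheta)=\phi r\,dt-d\Gamma\,\tilde\vartheta,\tag{7}$$

$$d(\tilde\vartheta^TW\tilde\vartheta)=(r^2-\epsilon^2)\,dt-\tilde\vartheta^Td\Gamma\,\tilde\vartheta.\tag{8}$$

Moreover,

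$$\dot\epsilon=-\phi^TW^{-1}\phi\,\epsilon+(\psi'-\phi'^T\vartheta)\dot x.\tag{9}$$

Under a floor law, $\phi^TW^{-1}\phi\ge c$ on each bounded interval. During a rest, $\epsilon$ therefore decays exponentially, and $\vartheta$ moves by at most $C$ times the initial value of $|\epsilon|$.

### C. Decomposition of the Weight Estimate

For $1\le k\le p$, let

$$\mathcal A_k(z)=\{b:\ \phi^{(i)}(z)^Tb=\psi^{(i)}(z),\ 0\le i<k\}.$$

The set $\mathcal A_p(z)$ consists of one point, the Hermite interpolant $\theta_H(z)$. Apply the Gram–Schmidt process to $\phi,\dots,\phi^{(p-1)}$ to obtain $q_1,\dots,q_p$. Then

$$\mathcal A_k=\theta_H+\mathcal N_k,\qquad \mathcal N_k=\operatorname{span}\{q_{k+1},\dots,q_p\}.$$

The Frenet equations are $q_i'=\kappa_iq_{i+1}-\kappa_{i-1}q_{i-1}$, with $\kappa_1,\dots,\kappa_{p-1}>0$ and $\kappa_0=\kappa_p=0$.

Differentiating the equations for $\theta_H$ gives $\phi^{(i)T}\theta_H'=0$ for $i\le p-2$. Hence $\theta_H'=-\chi q_p$ for a smooth scalar function $\chi$. On an open interval, $\psi$ is representable exactly when $\chi\equiv0$.

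The next lemma shows that a small oscillation of the state makes any floor law perform an approximate orthogonal projection onto $\mathcal A_k$.

**Lemma 3.** Fix a floor law and a compact interval $J$. There is a constant $C$ with the following property for all $k$, $B\ge1$, $\Delta\in(0,1]$, $\rho>0$ and $z,z'\in J$ with $|z'-z|\le\Delta$. Suppose that at time $t_1$,

$$x=z,\quad\|\vartheta\|\le B,\quad\operatorname{dist}(\vartheta,\mathcal A_k(z))\le B\Delta,\quad\omega\le\Delta^2.\tag{10}$$

Let $b=\operatorname{Proj}(\vartheta(t_1),\mathcal A_k(z'))$. The path has a finite continuation that stays within $\rho$ of the segment from $z$ to $z'$ and has speed at most $\max\{|z'-z|,\rho\}$. Along it $\|\vartheta-b\|\le CB\Delta$, and at its end

$$x=z',\quad\|\vartheta-b\|\le CB\Delta^2,\quad\operatorname{dist}(\vartheta,\mathcal A_k(z'))\le\rho,\quad\omega\le\rho^2.$$

*Proof.* Move from $z$ to $z'$ at constant speed in unit time. Then follow $x=z'+h\operatorname{tri}(t-t_1)$ for at most $N=\lceil h^{1-2k}\rceil$ periods, where $0<h\le\min\{\Delta^2,\rho/2\}$. Finally, rest at $z'$. Every such continuation has $\int|x-z'|^{2k}dt\le3\Delta^2$.

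*The component in $\mathcal N_k(z')$.* The subspaces depend smoothly on $z$, so (10) gives $\|\tilde\vartheta(t_1)\|\le CB\Delta$. Taylor's formula gives $|r(x)|\le CB|x-z'|^k$. By (8), with all integrals starting at $t_1$,

$$\tilde\vartheta^TW\tilde\vartheta+\int\epsilon^2dt+\int\tilde\vartheta^Td\Gamma\,\tilde\vartheta\le CB^2\Delta^2.\tag{11}$$

Put $S=W-\underline\sigma I\ge0$, and let $v\in\mathcal N_k(z')$ be a unit vector. Then $|v^T\phi(x)|\le C|x-z'|^k$. In particular, $v$ lies within $C\Delta$ of $\phi(z)^\perp$, so $v^TS(t_1)v\le C\Delta^2$. The definition of $\Gamma$ gives

$$v^TSv+\int v^Td\Gamma\,v=v^TS(t_1)v+\int(v^T\phi)^2dt\le C\Delta^2.\tag{12}$$

Since $v^T\tilde\vartheta(t_1)=0$, (7) gives

$$\underline\sigma\,v^T\tilde\vartheta(t)=-\big[v^TS\tilde\vartheta\big]_{t_1}^t+\int v^T\phi\,r\,dt-\int v^Td\Gamma\,\tilde\vartheta.$$

By (11), (12) and the Cauchy–Schwarz inequality, each term on the right is at most $CB\Delta^2$ in absolute value.

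*The orthogonal component.* Consider all $N$ periods. By (11), one of them has $\int\epsilon^2dt\le CB^2h^{2k-1}$. Stop the oscillation at its end $t_*$. By causality, this does not change the past.

During that period, $\vartheta$ varies by at most $CBh^{k-1/2}$. Thus $r_*=\psi-\phi^T\vartheta(t_*)$ satisfies

$$\int_0^1r_*(z'+hs)^2ds\le CB^2h^{2k-1}.$$

Replacing $r_*$ by its Taylor polynomial of degree $k-1$ changes it by at most $CBh^k$. Equivalence of norms on polynomials gives $|r_*^{(i)}(z')|\le CBh^{k-1/2-i}$ for $i<k$.

Hence both $|\epsilon(t_*)|$ and $\operatorname{dist}(\vartheta(t_*),\mathcal A_k(z'))$ are at most $CBh^{1/2}$. The final rest moves $\vartheta$ by at most $CBh^{1/2}$. Choose $h$ so that the resulting distance is below $\min\{\rho,\Delta^2\}$, and use (F3) to rest until $\omega\le\rho^2$. ∎

A *$k$-transport* is a smooth curve $b(z)\in\mathcal A_k(z)$ with $b'(z)\perp\mathcal N_k(z)$. This is the affine version of the parallel transport familiar from adiabatic theory [16]. Writing $b=\theta_H+\sum_{i>k}\xi_iq_i$, it is the linear equation

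$$\xi_i'=\kappa_i\xi_{i+1}-\kappa_{i-1}\xi_{i-1}+\chi\,\mathbf 1_{i=p}\quad(i>k),\qquad\xi_k=0.\tag{13}$$

Fix a bounded open interval $\Omega$ and a finite path ending in it. A pair $(z,b)$ is *attainable* if, for every $\rho>0$, the path has a finite continuation in $\Omega$ that satisfies

$$(1+\|\vartheta\|)\,|\dot x|\le\rho\tag{14}$$

and ends with $x=z$, $\|\vartheta-b\|\le\rho$ and $\omega\le\rho^2$. We call $\rho$ the tolerance.

**Lemma 4.**

**(i)** If the path ends at $z$, then $(z,b)$ is attainable for some $b\in\mathcal A_1(z)$.

**(ii)** If $(z,b)$ is attainable, so is $(z,\theta_H(z))$.

**(iii)** If $b(\cdot)$ is a $k$-transport and $(z,b(z))$ is attainable, so is $(z',b(z'))$ for every $z'\in\Omega$.

*Proof.* **(i)** Rest, and let $b$ be the limit of $\vartheta$.

**(ii)** Attain $(z,b)$ with a small tolerance. Apply Lemma 3 with $k=p$, $z'=z$, $\Delta=1$, $B=1+\|b\|+\|\theta_H(z)\|$ and small $\rho$.

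**(iii)** Divide the segment by points $z_j$ with spacing $\Delta$, and let $B=1+\max\|b(\cdot)\|$ over the segment. Attain $(z,b(z))$ with tolerance $\Delta$. Then apply Lemma 3 with $\rho=\Delta$ on each piece. Since $b'\perp\mathcal N_k$,

$$\operatorname{Proj}(b(z_j),\mathcal A_k(z_{j+1}))=b(z_{j+1})+O(B\Delta^2).$$

Projections are nonexpansive, so each step increases the error $\|\vartheta-b(z_j)\|$ by at most $CB\Delta^2$. The total error is $O(B\Delta)$. For small $\Delta$, this also preserves (10) at every step. Let $\Delta\to0$. ∎

A single transport returns to its initial value when $z$ does, so it produces no drift. Alternating between different orders does. For $x_0\in\Omega$, put

$$b_R=\theta_H(x_0)+R\,q_p(x_0).$$

**Lemma 5.** Let $p\ge4$ and $R_0>0$. For all sufficiently small $\alpha\ne0$ and all $|R|\ge R_0$, there is a chain of four transports, of orders $p-2$, $p-3$, $p-2$, $p-1$, that stays within $O(|\alpha|)$ of $x_0$ and takes $(x_0,b_R)$ to $(x_0,b_{R'})$, where

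$$R'=R-\frac{\chi\kappa_{p-2}^2}{15\,\kappa_{p-1}^3}\Big|_{x_0}\alpha^5+O(\alpha^6).\tag{15}$$

The estimates are uniform in $R$.

The proof is a local calculation and is given in the Appendix.

**Theorem 1.** Let $p\ge4$ and let $\Omega$ be a bounded open interval. Consider (5) with any floor law, any initial estimate and any initial state in $\Omega$.

**(i)** If $\psi$ is representable on $\Omega$, then $\vartheta$ is bounded along every path in $\Omega$.

**(ii)** Otherwise, for every $\eta>0$ there is a path in $\Omega$ along which $(1+\|\vartheta\|)|\dot x|$ is at most $\eta$ and tends to zero, $\epsilon\to0$, and $\limsup_{t\to\infty}\|\vartheta(t)\|=\infty$.

*Proof.* **(i)** Use (8) with $r=0$.

**(ii)** Choose $x_0\in\Omega$ with $\chi(x_0)\ne0$, and take any finite path ending in $\Omega$. By Lemma 4, $(x_1,\theta_H(x_1))$ is attainable for every $x_1\in\Omega$.

The $(p-1)$-transport from $x_1$ to $x_0$ ends at $b_R$ with $R=\int_{x_1}^{x_0}\chi$. By choosing the side of $x_0$ on which $x_1$ lies, we can make $R$ nonzero and of either sign. Next, fix the size and sign of $\alpha$ so that each application of (15) increases $|R|$ by at least a fixed positive amount. Lemma 4 (iii) yields the following statement.

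> **(A)** After any finite path ending in $\Omega$, the pair $(x_0,b_R)$ is attainable for arbitrarily large $|R|$ and either sign of $R$.

Use (A) successively. At stage $j$, take $|R|\ge j$ and tolerance $\min\{\eta,1/j\}$, and let the stage last at least one time unit. Then $\vartheta$ is unbounded, and (9) gives $\epsilon\to0$. ∎

**Remark 1.** Theorem 1 uses only that $\phi$ is smooth and has a nonvanishing Wronskian. It therefore also covers polynomial regressors of degree at least three. It does not cover directional laws such as [5], which need not satisfy (F3).

### D. Closed-Loop Instability Analysis

The tracking error obeys

$$\dot e=-k_ee+\psi(x)-\phi(x)^T\hat\theta.\tag{16}$$

Any path can be produced by a suitable reference. Given $x(\cdot)$, solve (4), solve the linear equations for $(e,\hat\theta)$, and set $x_r=x-e$. It remains to check the bounds on $x_r$ and $\dot x_r$.

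All solutions constructed below have $W(t)>0$ for $t>0$, so the $\mu$-term vanishes. The remaining closed-loop equations are locally Lipschitz, and each such solution is the only one with this property.

Put $\zeta=\hat\theta-\vartheta$. Then

$$\dot e=-k_ee+\epsilon-\phi^T\zeta,\qquad\dot\zeta=\gamma\phi e-\gamma k_\theta W\zeta-W^{-1}\phi\epsilon.\tag{17}$$

Whenever $W\ge\lambda_0I>0$, Young's inequality shows that $U=e^2+\|\zeta\|^2/\gamma$ satisfies

$$\dot U\le-cU+C\epsilon^2.\tag{18}$$

These constants depend only on $\lambda_0$, the network and the gains.

**Theorem 2.** Let $p\ge4$, and suppose that $\psi$ is not representable on a bounded open interval $\Omega$. Choose $x_0\in\Omega$ with $\chi(x_0)\ne0$. Start (1), (3), (4) from $x(0)=x_r(0)=x_0$ and $\hat\theta(0)=\theta_H(x_0)$. For all design parameters and every $\eta>0$, the following hold.

**(i)** There is a reference with values in $\Omega$ and $|\dot x_r|\le\eta$ for which $x$ stays in $\Omega$ and $e\to0$, while $\hat\theta$ and $Z$ are unbounded.

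**(ii)** For every $X>x_0$, there is a reference with values in $\Omega$ and $|\dot x_r|\le\eta$ for which $x$ reaches $X$.

**(iii)** If $\psi$ is bounded on $\mathbb R$, there is an admissible reference for which $\limsup_{t\to\infty}x(t)=\infty$.

*Proof. Start-up.* Prescribe $x=x_0+h\operatorname{tri}(t)$ with small $h$, and take $b=\theta_H(x_0)$. Then $|r|\le Ch^p$. Lemma 1 and Taylor's formula give

$$\int_0^1\phi\phi^Tdt\ge ch^{2p-2}I.$$

By (6), $W(t)>0$ for $t>0$, and $\lambda(t)\ge\min\{\sigma_{\min},\Lambda\lfloor t\rfloor\}$ with $\Lambda=ch^{2p-2}$. Thus the floor is reached by $t_0=\lceil\sigma_{\min}/\Lambda\rceil$.

We claim that

$$\tilde\vartheta^TW\tilde\vartheta\le\int_0^tr^2d\tau\le Ch^{2p}t.$$

For small $t$ nothing is forgotten, and the first inequality is Bessel's inequality. Identity (8) then extends it to later times.

For $V=e^2+\|\hat\theta-b\|^2/\gamma$, Young's inequality gives

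$$\dot V\le-k_ee^2-k_\theta(\hat\theta-b)^TW(\hat\theta-b)+r^2/k_e+k_\theta\tilde\vartheta^TW\tilde\vartheta.$$

Hence $V\le Ch^{2p}$ on $[0,1]$. On $[1,t_0]$ we have $\Lambda t\le2\sigma_{\min}$ and $\lambda(t)\ge\Lambda t/2$, so

$$\dot V\le t\,(-c\Lambda V+Ch^{2p}).$$

It follows that $V\le Ch^2$ on $[0,t_0]$. Thus $e$ and $\dot e$ are $O(h)$ on this interval. Also $\tilde\vartheta$, $\zeta$ and $\epsilon$ are $O(h)$ at $t_0$.

**(i)** Take an open interval $\Omega'\ni x_0$ whose closure lies in $\Omega$. Continue the path in $\Omega'$ by Theorem 1 (ii), with $h$ in place of $\eta$. By (9), (17) and (18), the signals $\epsilon,e,\dot e,\zeta$ stay $O(h)$ and tend to zero. For small $h$, the reference $x-e$ has the required bounds. Both $\hat\theta=\vartheta+\zeta$ and $Z=W\vartheta$ are unbounded.

**(ii)** Let $\tau\in(0,1]$. Use (A) in $\Omega'$ with negative $R$ and a small tolerance, and then rest. As in (i), the reference keeps its bounds. We reach a time $t_1$ with

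$$x=x_0,\qquad|e|+\|\zeta\|+\|\hat\theta-b_R\|\le\tau.\tag{19}$$

Now prescribe $\dot x_r=\eta$ and let the closed loop run. For small $\tau$ we have $\dot x(t_1^+)>0$. Consider the maximal interval on which $\dot x>0$, $x<X$ and $t<t_1+\tau$. The constants below are independent of $R$ and $\tau$.

On this interval, $|e|\le C$ and $\epsilon=\dot x-\eta+k_ee+\phi^T\zeta$. By (17),

$$\|\dot\zeta\|\le C(1+\dot x+\|\zeta\|).$$

Since $\int\dot x\,dt\le X-x_0$, Gronwall's inequality gives $\|\zeta\|\le C$. Therefore $\|\dot{\hat\theta}\|\le C$, and $\|\hat\theta-b_R\|\le C\tau$.

The function $q_p(x_0)^T\phi(x)$ has a zero of order $p-1$ at $x_0$, with positive leading coefficient. By Lemma 1 it has no other zero, so it is at least $c(x-x_0)^{p-1}$ on $[x_0,X]$. With $y=x-x_0$, (16) now gives

$$\dot y\ge\eta-C\tau-Cy+c|R|y^{p-1}.$$

Fix $\tau$ so that $C\tau\le\eta/2$ and the reference stays in $\Omega$. For sufficiently large $|R|$,

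$$\dot y\ge\eta/4+c|R|y^{p-1}/2.$$

Thus $\dot x$ cannot vanish, and the length of the interval is at most

$$\int_0^\infty\frac{dy}{\eta/4+c|R|y^{p-1}/2}.$$

For large $|R|$, this is less than $\tau$. The interval must therefore end with $x=X$. Hold the reference constant from then on.

**(iii)** For bounded $\psi$, the closed loop exists for all time, since $W$ is bounded and the other equations have linear growth. After the excursion in (ii), hold $x_r$ constant. By (8) with $b=0$, the upper limit of the time average of $\epsilon^2$ is at most $\sup\psi^2$. Integrating (18), we find a time at which

$$U+\epsilon^2\le C_0,$$

where $C_0$ is independent of $X$ and of the past.

At that time, $x$ lies in a fixed bounded open interval $\Omega''\supset\Omega$. Prescribe the path again, using (A) in $\Omega''$ with tolerance at most one, and rest until (19) holds for the next excursion. By (9), (17) and (18), the resulting $x_r$ and $\dot x_r$ have bounds independent of the excursion. Repeat with $X\to\infty$. ∎

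**Remark 2.** The LRE error $Z-W\theta^*$ is called bounded in [1, Sec. III]. By part (i), it need not be, even if the state stays in the approximation region.

Theorem 3 of [1] also assumes that $W$ remains singular. This can be arranged by listing one Gaussian twice. An orthogonal change of weights then turns the regressor into $[\phi_1,\dots,\phi_{p-1},\sqrt2\phi_p,0]^T$, and Theorem 2 applies to the first $p$ coordinates. Hence no choice of gains gives boundedness for all references within prescribed bounds. Our references depend on the gains. The results of [1] for exact parameterizations are unaffected.

The next result shows that forgetting is responsible for the instability.

**Theorem 3.** Let $\psi=\phi^T\theta^*+\delta$, where $\delta$ is smooth and compactly supported. Replace $g$ by zero in (4). Then $x$, $\hat\theta$ and $u$ are bounded for all gains, all $x(0),\hat\theta(0)$ and all admissible references.

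*Proof.* We first claim that the vectors $b$ for which $\phi^Tb-\delta$ has $p$ distinct zeros form a bounded set.

Suppose instead that $\|b_j\|\to\infty$ along such vectors. After multiplication by $\exp(x^2/w^2)/\|b_j\|$, the corresponding functions become

$$F_j(x)=\sum_{l=1}^p\beta_{jl}\exp(\nu_lx)-\delta_j(x),\qquad\nu_1<\dots<\nu_p.$$

Along a subsequence, $\beta_j\to\beta\ne0$. Also $\delta_j\to0$ in $C^p$, with a fixed compact support. Let $l_-$ and $l_+$ be the first and last nonzero positions of $\beta$, and write $D=d/dx$.

For a fixed large $K$ and all large $j$, the function $\prod_{l>l_+}(D-\nu_l)F_j$ has no zero in $[K,\infty)$, because its term of index $l_+$ dominates. By Rolle's theorem, $F_j$ has at most $p-l_+$ zeros there. Symmetrically, it has at most $l_--1$ zeros in $(-\infty,-K]$.

On $[-K,K]$, the function $\prod_{l_-\le l<l_+}(D-\nu_l)F_j$ converges uniformly to a nonzero multiple of an exponential. So $F_j$ has at most $l_+-l_-$ zeros there. The total is at most $p-1$, a contradiction.

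Suppose now that the state is not constant. Then $W(t)\ge W(t_1)>0$ after some $t_1$. We use the convex hull property of least squares [17]. By Cramer's rule and the Cauchy–Binet formula, $W^{-1}Z-\theta^*$ is an average of the vectors that interpolate $\delta$ at $p$ visited points $z_1,\dots,z_p$. The weights are proportional to $\det[\phi(z_1),\dots,\phi(z_p)]^2$. The claim bounds $\vartheta$ and hence $\epsilon$. Then (18) bounds $e$ and $\hat\theta$.

If the state is constant, (16) bounds $\phi^T\hat\theta$, and (3) makes the component of $\hat\theta$ orthogonal to $\phi$ decay. In both cases, (3) bounds $u$. ∎

Without forgetting, $W$ itself grows without bound. Theorem 3 concerns the plant state, the weights and the input.

## III. Sharp Drift Rate for Networks with Several Inputs

Let $x\in\mathbb R^n$ in (1), with $n\ge2$, and use the network (2) in every channel. The controller of [1] with regressor $\operatorname{blockdiag}(\phi,\dots,\phi)$ splits into $n$ copies of (3), (4) with a common $W$. Lemma 2, identities (7) and (8), and inequality (18) hold in each channel.

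**Theorem 4.** Suppose that the centers are not collinear, and that some component of $\psi$ is not representable on an open ball $\Omega$. For all design parameters, all $x(0)\in\Omega$ and all $\hat\theta(0)$, there is an admissible reference with a closed-loop solution satisfying $x(t)\in\Omega$ and

$$\liminf_{t\to\infty}\|\hat\theta(t)\|/\sqrt t>0.$$

Conversely, $\|\hat\theta(t)\|=O(\sqrt t)$ along every solution for which $x$ is bounded and $W$ becomes nonsingular.

*Proof. Upper bound.* By (6), $W$ has a positive lower bound from some time on. Identity (8) with $b=0$ gives $\|\vartheta\|^2+\int\epsilon^2=O(t)$ in each channel. Then (18) gives $U=O(t)$.

*A loop without a fixed point.* Consider a channel that is not representable, and put $x_0=x(0)$. Along a curve $z(s)$, define the 1-transport as before: $b(s)\in\mathcal A_1(z(s))$, with $b'$ parallel to $\phi$. The difference of two transports is orthogonal to $\phi$, so it has constant length. Transport around piecewise smooth loops at $x_0$ therefore defines a group $\mathcal H$ of isometries of $\mathcal A_1(x_0)$.

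This group has no common fixed point. Otherwise, transporting that point would define a smooth map $b(x)\in\mathcal A_1(x)$ with $\partial_jb=\beta_jq_1$, where $q_1=\phi/\|\phi\|$. Equality of mixed derivatives, projected onto $q_1^\perp$, gives

$$\beta_j\,\partial_iq_1=\beta_i\,\partial_jq_1.$$

Wherever some $\beta_j\ne0$, the derivative of $q_1$ has rank at most one. However, each $\log(\phi_l/\phi_1)$ is a function of $q_1$ and has gradient $2(m_l-m_1)/w^2$. So the rank is at least two everywhere. Thus $b$ is constant, and the channel is representable, a contradiction.

Next, some single element of $\mathcal H$ has no fixed point. We use two standard facts.

- The holonomy group of a smooth connection over a ball is a connected Lie subgroup of the structure group [18, Ch. II].
- A Lie algebra of skew-symmetric matrices is the sum of its center and a semisimple ideal, and every connected Lie group whose Lie algebra is that ideal is compact [19, Ch. IV].

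Suppose that each element of $\mathcal H$ has a fixed point. Then $\mathcal H$ contains no nontrivial translation, so taking linear parts is injective. By the two facts, $\mathcal H$ has a compact normal subgroup with abelian quotient. Averaging an orbit shows that this subgroup has fixed points. They form an $\mathcal H$-invariant affine subspace.

Inside it, choose a nonempty invariant affine subspace $\mathcal L$ of least dimension. Each element of $\mathcal H$ fixes a point of $\mathcal L$, namely the projection of any of its fixed points. Since the action on $\mathcal L$ is abelian, its fixed set in $\mathcal L$ is invariant, and so equals $\mathcal L$. This gives a common fixed point, a contradiction.

Choose a loop whose isometry $T$ has no fixed point. The translation part of $T$ has a nonzero component in the fixed space of its linear part. Hence there are a unit vector $v$ and a number $d>0$ with

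$$v^TT(b)=v^Tb+d\qquad\text{for all }b\in\mathcal A_1(x_0).\tag{20}$$

*Timing.* Begin by oscillating along a line through $x_0$ onto which the centers have distinct projections. Lemmas 1 and 2 give $W>0$ immediately and $W\ge\sigma_{\min}I$ in finite time. Then rest at $x_0$.

For $k=1$, the proof of Lemma 3 applies in $\mathbb R^n$ with the oscillation omitted. After the unit-time move, (11) and (12) give $|\epsilon|\le CB\Delta$ and $\omega\le C\Delta^2$. Both decay exponentially. A rest of fixed length therefore restores

$$\operatorname{dist}(\vartheta,\mathcal A_1(z'))\le B\Delta,\qquad\omega\le\Delta^2/4$$

in all channels. The component of $\vartheta-b$ in $\mathcal N_1(z')$ is still $O(B\Delta^2)$.

The remaining component is parallel to $\phi(z')$ and has size at most $B\Delta$. Its projection onto $\mathcal N_1$ at the next point is $O(B\Delta^2)$. So the projected estimates follow a 1-transport with error $O(B\Delta^2)$ per step, as in Lemma 4 (iii).

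Since transports are isometries, there is a constant $K$ such that the norm of any transport along the chosen loop changes by at most $K$, in every channel. Let $B_0\ge K+2$ bound all the estimates during the initial rest. Set

$$B_j=B_0+j(K+2),\qquad\Delta_j=\nu/B_j,$$

where $\nu>0$ is small. Then $\Delta_{j+1}\ge\Delta_j/2$.

Rest until (10) holds with $B_1,\Delta_1$. Traverse the loop for the $j$th time in $O(1/\Delta_j)$ steps of length at most $\Delta_j$, with its corners among the step points. The estimates stay within $C\nu$ of exact transports, where $C$ is independent of $j$ and $\nu$. For small $\nu$, induction gives $\|\vartheta\|\le B_j$ during this traversal. By (20), each traversal increases $v^T\vartheta$ by at least $d/2$ in the selected channel.

Thus $\|\vartheta\|\ge jd/2-C$ throughout traversal $j$, which ends by time $O(j^2)$. Also $|\epsilon|\le C\nu$ in every channel. By (17) and (18), $e$, $\dot e$ and $\zeta$ are bounded. So $x_r=x-e$ is admissible, and the lower bound follows. ∎

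## IV. Examples

The examples follow from the theorems and involve no simulation.

### A. The Network Used by Shen et al.

Take the five Gaussians of [1, Sec. IV-C], with centers $-4,-2,0,2,4$ and width $4$. In the scalar plant (1), take the first nonlinearity of that example,

$$\psi(x)=0.1x^2+0.5\sin x.$$

This function is analytic and unbounded, so it is not representable on any interval. Parts (i) and (ii) of Theorem 2 therefore apply on every bounded open interval, however short, and for every tuning.

### B. An Arbitrarily Small Approximation Error

With the same network, let $\psi=\phi^T\theta^*+\delta$, where $\delta$ is any nonzero smooth function of compact support. By Lemma 1, $\psi$ is not representable on an open interval containing that support. With spectral forgetting, Theorem 2 (iii) gives an admissible reference that makes the state unbounded. Without forgetting, Theorem 3 keeps the state bounded for all admissible references. The size of $\delta$ plays no role in either conclusion.

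## V. Conclusion

For scalar networks of at least four Gaussians, a floor law has bounded weights along every path in a bounded open interval exactly when the approximation error vanishes there. For the controller of [1], the resulting drift can produce arbitrarily large state excursions. With several inputs and non-collinear centers, its worst-case order is $\sqrt t$. A robustness theorem for this controller therefore needs further restrictions on the references or a change of design, such as leakage or projection [9].

These are worst-case results, and the scalar construction is very slow. We have not determined the scalar drift rate or treated scalar networks with at most three Gaussians.

## Appendix

*Proof of Lemma 5.* Introduce $s=\int_{x_0}^z\kappa_{p-1}$, and put

$$\kappa=\frac{\kappa_{p-2}}{\kappa_{p-1}},\qquad H=\frac{\chi}{\kappa_{p-1}},\qquad y=\frac1R(\xi_{p-2},\xi_{p-1},\xi_p).$$

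In the variable $s$, the $(p-3)$-transport is

$$y_1'=\kappa y_2,\qquad y_2'=y_3-\kappa y_1,\qquad y_3'=-y_2+H/R.\tag{21}$$

The $(p-2)$-transport has $y_1=0$ and obeys the last two equations. The $(p-1)$-transport has $y_1=y_2=0$ and obeys the last one. All estimates below are for $|s|\le2|\alpha|$. They hold for either sign of $\alpha$ and are uniform in $|R|\ge R_0$. Write $\kappa_*=\kappa(0)$.

*The chain.* Let $y^-$ be the $(p-2)$-transport with $y^-(0)=(0,0,1)$, and follow it to $-\alpha$. Let $y$ solve (21) with $y(-\alpha)=y^-(-\alpha)$. Successive integration gives

$$y_3=1+O(\alpha),\qquad y_2=s+O(\alpha^2),\qquad y_1=\tfrac{\kappa_*}2(s^2-\alpha^2)+O(\alpha^3).$$

Thus $y_1$ vanishes at some $s_1=\alpha+O(\alpha^2)$. Follow $y$ to $s_1$, and let $y^+$ be the $(p-2)$-transport with $y^+(s_1)=y(s_1)$.

The differences $D_\pm=y_2-y_2^\pm$ and $E_\pm=y_3-y_3^\pm$ satisfy

$$D_\pm'=E_\pm-\kappa y_1,\qquad E_\pm'=-D_\pm.$$

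They vanish at $s_1$ for the plus sign and at $-\alpha$ for the minus sign. Hence

$$D_\pm=\frac{\kappa_*^2}2\int_{\pm\alpha}^s(\alpha^2-t^2)\,dt+O(\alpha^4),\qquad E_\pm=O(\alpha^4).\tag{22}$$

In particular, $y_2^+(0)=D_-(0)-D_+(0)=O(\alpha^3)$, while $(y_2^+)'=1+O(\alpha)$. So $y_2^+$ vanishes at some $s_2=O(\alpha^3)$. Follow $y^+$ to $s_2$, and return to $0$ by the $(p-1)$-transport.

*The gain.* On all four pieces, $\|y\|'=Hy_3/(R\|y\|)$. At the end, $y=(0,0,\|y\|)$. Since $s$ returns to zero, $\oint H\,ds=0$. Therefore

$$R'-R=-\oint HF\,ds,\qquad F(y)=1-y_3/\|y\|.$$

The function $F$ vanishes on the last piece, and $\int_0^{s_2}HF(y^+)\,ds=O(\alpha^9)$. Thus

$$\oint HF\,ds=\int_{-\alpha}^0H\,[F(y)-F(y^-)]\,ds+\int_0^{s_1}H\,[F(y)-F(y^+)]\,ds+O(\alpha^9).$$

Using $\nabla F=(y_1y_3,\ y_2y_3,\ -y_1^2-y_2^2)/\|y\|^3$ and (22), we obtain

$$F(y)-F(y^\pm)=\tfrac12y_1^2+sD_\pm+O(\alpha^5).$$

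This expression is $O(\alpha^4)$. Replacing $H$ by $H(0)$ and $s_1$ by $\alpha$ therefore costs $O(\alpha^6)$. Up to the same error,

$$\int_{-\alpha}^\alpha\tfrac12y_1^2\,ds=\frac{\kappa_*^2}8\int_{-\alpha}^\alpha(\alpha^2-s^2)^2ds=\frac{2\kappa_*^2\alpha^5}{15},$$

$$\int_{-\alpha}^0sD_-\,ds+\int_0^\alpha sD_+\,ds=-\frac{\kappa_*^2}4\int_{-\alpha}^\alpha t^2(\alpha^2-t^2)\,dt=-\frac{\kappa_*^2\alpha^5}{15}.$$

Hence $R'-R=-H(0)\kappa_*^2\alpha^5/15+O(\alpha^6)$, which is (15). ∎
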